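# Nearly Independent Components Are Hard to Find: The Approximability of Barlow's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Barlow's minimum redundancy problem: given a distribution on $N=2^d$ symbols, assign a distinct $d$-bit word to each symbol so that the total correlation of the bits is as small as possible. If the bits can be made exactly independent, such a code can be found in polynomial time. We show that this guarantee has no robust version. Under the Exponential Time Hypothesis, there is a constant $c>0$ such that approximating the minimum within a factor $N^c$ requires time $N^{\Omega(\log N/(\log\log N)^4)}$. This is optimal up to the $\log\log N$ factors. We then give an algorithm whose ratio and running time are both $N^{O(\log\log N)}$, so the lower bound cannot hold for much larger ratios. Finally, when the distribution is given by its support, we show that approximation within a polynomial factor is NP-hard.

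## 1 Introduction

One of the oldest goals of unsupervised learning is to describe data by statistically independent features. Barlow, Kaushal and Mitchison [1] made this goal precise for discrete data in 1989. They asked for an invertible binary code that minimizes the sum of the entropies of its bits. The amount by which this sum exceeds the entropy of the data is the *total correlation*, or redundancy, of the code. A code with no redundancy is called *factorial*. Finding the best code is the discrete, nonlinear form of independent component analysis (ICA), and it has been described as a long-standing open problem [14, 15].

Painsky, Rosset and Feder [15] showed that a factorial code can be found efficiently whenever one exists. They also pointed out that their algorithm is not robust to errors in the probabilities. Real data are at best close to having independent components. The natural agnostic question is therefore whether we can efficiently find a code whose redundancy is comparable to the smallest possible. Additive guarantees do not answer it, because the interesting inputs are those whose optimum is small.

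We answer this question in the negative, and we determine the running time it requires up to $\log\log N$ factors in the exponent.

Our contributions:

- Under the Exponential Time Hypothesis (ETH), an $N^c$-approximation requires time $N^{\Omega(\log N/(\log\log N)^4)}$. This holds even though the algorithm is given the entire probability table. A standard enumeration solves the problem essentially exactly in time $N^{O(\log N)}$, so allowing a polynomial loss saves almost nothing.
- We give an $N^{O(\log\log N)}$-approximation that runs in time $N^{O(\log\log N)}$. The quasi-polynomial barrier therefore disappears at ratios only slightly larger than polynomial.
- If the input lists only the $s$ symbols of positive probability, as a data set does, then an $s^c$-approximation is NP-hard.

## 2 Minimum Redundancy Coding

### 2.1 Relevant Information Theory Concepts

Entropies are measured in nats, and $\log$ denotes the logarithm to base two. For $a,b\ge0$, let $\varphi(a,b)=a\ln(a/b)-a+b$, with $\varphi(0,b)=b$. The relative entropy of two distributions is $\mathrm{KL}(p\|q)=\sum_i\varphi(p_i,q_i)$. The inequality $\ln x\le x-1$ gives

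$$(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le (a-b)^2/b. \tag{1}$$

We will often compare two lists of real numbers. Among all matchings between them, the sorted matching minimizes the sum of squared differences.

### 2.2 Codes and Product Distributions

Let $X$ be a random symbol with probabilities $p_1\ge\dots\ge p_N\ge0$, where $N=2^d$ and $d\ge2$. A *code* is a bijection $f:[N]\to\{0,1\}^d$. Its *total correlation* is

$$\mathrm{TC}(f)=\sum_{j=1}^d H(f(X)_j)-H(X).$$

**Definition 1 (Minimum Redundancy Coding).** Given rational probabilities $p_1,\dots,p_N$, find a code of minimum total correlation. We write $\mathrm{OPT}$ for the minimum. An *$R$-approximation* is a code $f$ with $\mathrm{TC}(f)\le R\cdot\mathrm{OPT}$.

The total correlation is the smallest relative entropy from the law of $f(X)$ to a product distribution. For a fixed product distribution $q$, the best code is the *greedy code*, which gives the $i$th most likely symbol the $i$th most likely word of $q$. Writing $q_1\ge\dots\ge q_N$ for the sorted probabilities of $q$, we get

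$$\mathrm{OPT}=\min_{q\text{ product}}\ \sum_{i=1}^N\varphi(p_i,q_i). \tag{2}$$

Let $\langle p\rangle\ge N$ be the bit length of the input. The probabilities have a common denominator $\Delta\le2^{\langle p\rangle}$, and the product of the marginals of any code has denominator $\Delta^d$. By Pinsker's inequality,

$$\mathrm{TC}(f)=0\quad\text{or}\quad \mathrm{TC}(f)\ge 2^{-2d\langle p\rangle-1}. \tag{3}$$

In particular, $\mathrm{TC}(f)$ can be evaluated to relative error $2^{-\mathrm{poly}(\langle p\rangle)}$ in polynomial time.

### 2.3 Subset Sums and Peeling

After flipping coordinates, any product distribution has the form $q(x)=q_1\prod_j r_j^{x_j}$ with $r_j\in[0,1]$. The numbers $\ln(q_1/q_i)$ are then the subset sums of the numbers $\ln(1/r_j)$. Finding a factorial code thus amounts to recovering $d$ numbers from their subset sums.

The algorithm of [15] does this by *peeling*. It starts with an empty list. At each step it removes the subset sums of the current list from the input multiset, and appends to the list the smallest element that remains.

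**Lemma 2.** *Let $0\le a_1\le\dots\le a_m$ and $h\ge0$. Given the multiset of subset sums that are at most $h$, peeling returns exactly the $a_j$ that are at most $h$, in order. In particular, the multiset of all subset sums determines $a_1,\dots,a_m$.*

*Proof.* Suppose the current list is $a_1,\dots,a_j$. The remaining sums are those that use an index larger than $j$. If any remain, the smallest is $a_{j+1}$. ∎

## 3 Related Work

Barlow et al. [1] introduced the problem, and Schmidhuber [19] proposed a neural heuristic for it. In addition to peeling, Painsky et al. [15] gave a branch and bound method and a relaxation that replaces the binary entropy by $k$ linear pieces. The relaxation runs in time $O(d^k2^d)$ for fixed $k$ and has an additive error that depends on $k$. The arXiv version of their paper calls the problem NP-hard because it is a concave minimization over permutations, but this is not a reduction to the specific problem. In later work [16], they showed that the worst-case optimum is $\Theta(\log N)$, and that a simple code has constant redundancy on average over the simplex. We know of no published multiplicative guarantee or inapproximability result for the total correlation.

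A separate line of work restricts the code to be linear over a finite field [20, 17]. Other entropy minimization problems are known to be NP-hard, including minimum entropy coupling [10], minimum entropy orientation [3], and common entropy [2]. The inputs to those problems come with structure, such as a graph or prescribed marginals. Our input is only a sorted list of numbers, so a reduction has to create any structure that it uses.

Our proofs draw on several established ideas. Reconstructing a table from its marginals was shown to be NP-hard by Irving and Jerrum [8]. Embedding a large constraint system in a small graph to obtain an ETH lower bound is due to Marx [12], and routing constraints through de Bruijn graphs is familiar from probabilistically checkable proofs [18]. Our family of masks is a variant of a superimposed code [9]. Lindgren et al. [11] quantize weights before a greedy assignment of binary words under a linear cost. We also quantize before a greedy step, but we choose the grid by simultaneous Diophantine approximation, in the spirit of Frank and Tardos [5].

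## 4 Hardness of Minimum Redundancy Coding

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$ [7]. Our main result is the following.

**Theorem 3.** *There is a constant $c>0$ such that, under ETH, no algorithm running in time*

$$N^{o(\log N/(\log\log N)^4)}$$

*can distinguish $\mathrm{OPT}\le\gamma$ from $\mathrm{OPT}>N^c\gamma$, given $p$ and $\gamma$. This holds even if $\gamma\ge N^{-50}$ and every $p_i$ is a multiple of $N^{-50}$. In particular, no algorithm with this running time finds an $N^c$-approximation.*

The proof is in Appendix B. It has three steps.

First, we encode a constraint system with $n$ equations as a table with only $\tilde O(\sqrt n)$ records and $O(\sqrt n)$ attributes. The task is to reconstruct the table from some of its marginals. Records come in pairs of opposite sign, which lets us write down the marginals without knowing a solution. By the Chinese remainder theorem, a record is a single integer, and a marginal is a histogram of residues.

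Second, we build a multiset $K$ of subset sums that acts as a filter. Its Fourier transform is much larger at the frequencies determined by the given marginals than at the other frequencies. Convolving with $K$ therefore magnifies any violated marginal relative to the information that we cannot compute. The loss from choosing the filter is only a constant factor in the exponent, and this produces a polynomial gap without the PCP theorem.

Third, we turn this deconvolution problem into a distribution with two levels of probability. The likely symbols force some bits of any good code to reproduce $K$. The remaining bits must then choose translates of $K$ that explain the unlikely symbols.

## 5 Approximation Guarantees for Minimum Redundancy Coding

The time bound in Theorem 3 is nearly attained by the standard enumeration method of convex combinatorial optimization [13].

**Proposition 4.** *A $(1+2^{-\langle p\rangle})$-approximation can be found in time $N^{O(\log N)}\mathrm{poly}(\langle p\rangle)$.*

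Thus, under ETH, every ratio between $2$ and $N^c$ has the same time complexity, up to a factor $(\log\log N)^4$ in the exponent.

A slightly larger ratio can be reached much faster. The difficulty with peeling noisy data is that each step inherits the errors of the earlier steps. We avoid this by searching for a scale at which all the observed logarithms are close to integers. At any such scale, rounding gives the *exact* subset sums of an integer vector, and peeling introduces no further error. Small probabilities have less reliable logarithms, so we repeat the search at a sequence of levels.

Let $Q=(40d^2)^d$ and $A=800dQ$. We write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer.

**Algorithm 1: Peeling with Quantization**

Input: probabilities $p_1\ge\dots\ge p_N$ and a guess $\varepsilon>0$ for $\sqrt{\mathrm{OPT}}$.

1. Set $\delta=2\varepsilon\sqrt N$ and $\tilde s_i=\frac12\ln(p_1/p_i)\in[0,\infty]$.
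2. For $\lambda=\frac14,\frac18,\dots$, as long as $\lambda\ge A\delta$:
   - Set $\Lambda=\ln(1/\lambda)$ and $\xi_0=\lambda/(80dQ\delta)$.
   - Find $\xi\in\{\xi_0,2\xi_0,\dots,Q\xi_0\}$ such that $\|\xi\tilde s_i\|_{\mathbb Z}\le\frac1{15d}$ whenever $\tilde s_i\le\Lambda$. If there is none, reject the guess.
   - Round each $\xi\tilde s_i$ to the nearest integer, and keep the results that are at most $\xi\Lambda-1$.
   - Peel this multiset for at most $d$ steps, obtaining $a_1,a_2,\dots$. For each index $j$ obtained for the first time, set $\hat\rho_j=e^{-a_j/\xi}$.
3. Set all remaining $\hat\rho_j$ to $0$, and let $\rho'_j=\min\{1,\hat\rho_j+4A\delta\}$.
4. Return the greedy code for the product distribution $q'(x)\propto\prod_j(\rho_j')^{2x_j}$.

**Theorem 5.** *Running Algorithm 1 on polynomially many guesses and keeping the best code gives an $N^{O(\log\log N)}$-approximation in time $N^{O(\log\log N)}\mathrm{poly}(\langle p\rangle)$.*

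Both results are proved in Appendix A. We do not know whether some polynomial ratio $N^C$, with $C$ large, can be achieved in polynomial time.

## 6 Hardness for Sparse Distributions

When $d$ is large, a data set contains only a small fraction of the $2^d$ possible symbols. It is then natural to list only those that occur.

**Definition 6 (Sparse Minimum Redundancy Coding).** Given positive probabilities $p_1,\dots,p_s$ and a length $d$ with $\log s\le d\le s$, find an injection $[s]\to\{0,1\}^d$ of minimum total correlation.

The enumeration of Proposition 4 is no longer quasi-polynomial in the input size, and our reduction now gives NP-hardness.

**Theorem 7.** *There is a constant $c>0$ such that sparse minimum redundancy coding is NP-hard to approximate within a factor $s^c$. This holds even for empirical distributions of samples of size $\mathrm{poly}(s)$.*

The proof is given with that of Theorem 3 in Appendix B.

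# Appendix

## A Proof of Approximation Guarantees

### A.1 Enumeration of Greedy Codes

*Proof of Proposition 4.* Let $\pi(f)=\sum_ip_if(i)$ be the vector of marginals of a code $f$. The total correlation is a concave function of $\pi(f)$. Its minimum over the convex hull of these vectors is therefore attained at a vertex.

That vertex uniquely minimizes $\langle\theta,\pi\rangle$ for a nonempty open set of $\theta\in\mathbb R^d$. Choose such a $\theta$ outside all hyperplanes $\langle\theta,v\rangle=0$ with $v\in\{-1,0,1\}^d\setminus\{0\}$. The code that lists words in increasing order of $\langle\theta,x\rangle$ minimizes $\langle\theta,\pi(f)\rangle$, so it is optimal.

This code depends only on the cell of the hyperplane arrangement that contains $\theta$. There are fewer than $3^d$ hyperplanes, and hence $2^{O(d^2)}$ cells. We can list the cells in time $2^{O(d^2)}$ by inserting the hyperplanes one at a time and solving linear programs. By (3), we can compare the resulting codes to the required accuracy. ∎

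### A.2 Recovering the Parameters

Let $q$ attain the minimum in (2). Write $q(x)=q_1\prod_j\rho_j^{2x_j}$ with $1\ge\rho_1\ge\dots\ge\rho_d\ge0$, and let $\theta_j=\ln(1/\rho_j)\in[0,\infty]$. The numbers $s_i=\frac12\ln(q_1/q_i)$ are the sorted subset sums of $\theta$.

We use Dirichlet's theorem: for any $d$ real numbers $\alpha_j$ and any positive integer $H$, some integer $1\le m\le H^d$ satisfies $\|m\alpha_j\|_{\mathbb Z}\le1/H$ for all $j$.

**Lemma 8.** *If $\varepsilon^2\ge\mathrm{OPT}$, then Algorithm 1 does not reject, and $|\hat\rho_j-\rho_j|\le4A\delta$ for every $j$.*

*Proof.* By (1), $|\sqrt{p_i}-\sqrt{q_i}|\le\varepsilon$ for every $i$. Since $p_1\ge1/N$,

$$|e^{-\tilde s_i}-e^{-s_i}|\le\frac{|\sqrt{p_i}-\sqrt{q_i}|+e^{-s_i}|\sqrt{p_1}-\sqrt{q_1}|}{\sqrt{p_1}}\le\delta .$$

Fix a level $\lambda$ and put $\omega=2\delta/\lambda$. If one of $e^{-\tilde s_i}$ and $e^{-s_i}$ is at least $\lambda$, then both are at least $\lambda/2$. Hence

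$$\min\{s_i,\tilde s_i\}\le\Lambda\quad\Longrightarrow\quad|s_i-\tilde s_i|\le\omega. \tag{4}$$

Every candidate scale satisfies $\xi\ge\xi_0\ge10$ and $\xi\omega\le\frac1{40d}$.

*Some scale passes the test.* By Dirichlet's theorem, some candidate has $\|\xi\theta_j\|_{\mathbb Z}\le\frac1{40d^2}$ for all finite $\theta_j$. Then $\|\xi s_i\|_{\mathbb Z}\le\frac1{40d}$ for all finite $s_i$. By (4), $\|\xi\tilde s_i\|_{\mathbb Z}\le\frac1{20d}$ whenever $\tilde s_i\le\Lambda$.

*Every passing scale gives exact subset sums.* Let $J=\{j:\theta_j\le\Lambda-\omega\}$. Each $\theta_j$ is itself one of the $s_i$. So, for $j\in J$, the test and (4) give

$$\|\xi\theta_j\|_{\mathbb Z}\le\frac1{15d}+\frac1{40d}<\frac1{10d}.$$

Let $a_j$ be the integer nearest to $\xi\theta_j$. For every $S\subseteq J$, the sums $\xi\theta(S)$ and $a(S)$ differ by less than $1/10$.

Suppose $s_i=\theta(S)$. If $S\subseteq J$ and $a(S)\le\xi\Lambda-1$, then $s_i\le\Lambda$, and (4) shows that $\xi\tilde s_i$ rounds to $a(S)$. Conversely, suppose $\xi\tilde s_i$ rounds to at most $\xi\Lambda-1$. Then

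$$\xi s_i\le\xi\Lambda-\tfrac12+\xi\omega\le\xi(\Lambda-\omega).$$

So $S\subseteq J$, and again $\xi\tilde s_i$ rounds to $a(S)$. The multiset that is peeled therefore consists exactly of the subset sums of $(a_j)_{j\in J}$ up to $\xi\Lambda-1$.

By Lemma 2, peeling returns an initial segment of $a_1,a_2,\dots$. Since $\xi\ge10$, this segment contains every $j$ with $\rho_j\ge2\lambda$.

*The estimates are accurate.* Suppose $j$ is first obtained at level $\lambda$. Then $\rho_j\le4\lambda$, because either $\lambda=1/4$ or $j$ was missed at level $2\lambda$. Since $|a_j/\xi-\theta_j|\le1/\xi_0\le1/10$,

$$|\hat\rho_j-\rho_j|\le2\rho_j/\xi_0\le640\,dQ\delta\le A\delta .$$

Suppose instead that $j$ is never obtained. The last level is below $2A\delta$, so $\rho_j<4A\delta$. If there are no levels, then $4A\delta>1$ and the same bound holds. ∎

### A.3 From Parameters to Total Correlation

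*Proof of Theorem 5.* Suppose $\varepsilon^2\ge\mathrm{OPT}$. Lemma 8 gives $\rho_j\le\rho_j'\le\rho_j+8A\delta$ for all $j$.

The vector $\sqrt q$ is the tensor product of the unit vectors $(1,\rho_j)/\sqrt{1+\rho_j^2}$, each of which is a 1-Lipschitz function of $\rho_j$. Thus $\|\sqrt q-\sqrt{q'}\|_2\le8dA\delta$, and sorting does not increase this distance. Also, $q'(x)\ge q(x)/N$ for every word $x$, so $q_i'\ge q_i/N$ for every rank $i$.

We bound $\varphi(p_i,q'_i)$ in two cases.

- If $p_i\le9N^2q_i'$, then (1) gives $\varphi(p_i,q_i')\le16N^2(\sqrt{p_i}-\sqrt{q_i'})^2$.
- Otherwise $p_i/q_i>9N$, and
$$\varphi(p_i,q_i')\le p_i\ln(Np_i/q_i)\le2p_i\ln(p_i/q_i)\le4\varphi(p_i,q_i).$$

Summing over $i$, the returned code $f$ satisfies

$$\mathrm{TC}(f)\le4\,\mathrm{OPT}+16N^2(\varepsilon+8dA\delta)^2\le d^{O(d)}\varepsilon^2. \tag{5}$$

We try $\varepsilon=d,d/2,d/4,\dots$ until the right side of (5) is below the positive threshold in (3). This takes polynomially many guesses. If $\mathrm{OPT}>0$, one guess has $\mathrm{OPT}\le\varepsilon^2\le4\,\mathrm{OPT}$, and the ratio is $d^{O(d)}=N^{O(\log\log N)}$. If $\mathrm{OPT}=0$, the last guess returns a factorial code.

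Each guess has polynomially many levels, and each level tests $Q=N^{O(\log\log N)}$ scales. The tests and roundings have slack $\Omega(1/d)$, so polynomially many bits of precision suffice. ∎

## B Proof of Hardness

### B.1 Exactly-One Systems and Layouts

An *exactly-one system* consists of $n$ equations on Boolean variables. Each equation names three distinct variables and requires exactly one of them to be true. Each variable occurs in at least one and at most five equations.

Three-coloring graphs of maximum degree four is NP-hard [6], and under ETH it cannot be done in time $2^{o(|V|)}$ [7, 4]. We can express it as an exactly-one system with $n=O(|V|)$. For each vertex $v$, use the equation $x_{v,1}+x_{v,2}+x_{v,3}=1$. For each edge $uv$ and color $i$, use $x_{u,i}+x_{v,i}+x_{uv,i}=1$. Satisfiability of exactly-one systems is therefore NP-hard, and under ETH it has no $2^{o(n)}$-time algorithm.

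**Definition 9 (Layout).** A *layout* with $\ell$ nodes and $h$ rows consists of the following.

1. A connected *host graph* on $\ell\ge2$ nodes with maximum degree at most five. Some nodes are called terminals.
2. A terminal for each equation. Equations at the same terminal share no variable.
3. A connected set of nodes for each variable, called its *territory*. The terminals in the territory are exactly those of the equations containing the variable.
4. A row in $[h]$ for each variable. Territories in the same row are disjoint and are not joined by an edge.

**Lemma 10.** *For any exactly-one system, each of the following can be constructed in polynomial time:*

*(a) a layout with $\ell=26$ and $h=O(n)$;*

*(b) a layout with $\ell=\Theta(\sqrt n)$ and $h=\Theta(\sqrt n\log^2n)$.*

*Proof.* An equation shares variables with at most twelve others. We can therefore split the equations greedily into thirteen classes, each consisting of equations with disjoint variables.

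For (a), take a path on thirteen nodes and attach a terminal to each node. Place one class at each terminal. Give every variable its own row, and let its territory be the path together with its terminals.

For (b), let $G=2^g$ be the smallest power of two that is at least $\max\{32,8\sqrt n\}$. Take the undirected de Bruijn graph on $\{0,1\}^g$, in which distinct strings are adjacent if one is obtained by shifting a bit into the other. Attach a terminal to each node. Split the classes into blocks of at most $G/16$ equations. There are at most $13+16n/G\le G$ blocks, so each can have its own terminal.

For strings $u,w\in\{0,1\}^g$, the length-$g$ windows of the concatenation $uw$ form a walk from $u$ to $w$. Each node lies on at most $(g+1)G$ of these $G^2$ walks.

We choose a home $u$ for each variable in turn. The variable uses the walk from $u$ to $w$ for each node $w$ carrying one of its terminals. Each terminal serves at most $3G/16$ variables, so at most $15G/16$ homes would reuse an earlier pair $(u,w)$. We choose one of the other homes. The territory consists of these walks and terminals.

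A territory has at most $5(g+2)$ nodes, and each node lies in at most $(g+1)G$ territories. So each territory meets or is adjacent to fewer than $h=30(g+2)^2G$ others. A greedy coloring assigns the rows. ∎

### B.2 From Layouts to Histograms of Residues

Fix a layout. We use $\ell+2$ *attributes*: one for each host node, and two more called $\mathsf{row}$ and $\mathsf{sign}$. The following sets of attributes are the *views*:

- $\{\mathsf{row},\mathsf{sign}\}$;
- $\{\mathsf{row},a,b\}$ for each host edge $ab$;
- $\{\mathsf{sign},a\}$ for each terminal $a$.

Assign to the attributes the $\ell+2$ smallest primes larger than $2h$. For a set $W$ of attributes, let $P_W$ be the product of its primes. Let $P$ be the product of all the primes, and let $k=2h$. Then $P$ is odd, $k\le P$, and

$$\ell\log(2h)\le\log P=O(\ell\log(h+\ell)).$$

By the Chinese remainder theorem, a residue modulo $P$ is a record with one value for each attribute. Its residue modulo $P_W$ is its restriction to $W$.

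**Lemma 11.** *We can efficiently construct a nonnegative rational measure $\mu$ of total mass $k$ on the integers in $[-P,P]$, whose histogram modulo $P_e$ is integral for every view $e$, such that the following hold.*

*(a) If the system is satisfiable, there are integers $z_1,\dots,z_k\in[-P,P]$ with the same histogram as $\mu$ modulo $P_e$ for every view $e$, and with $\sum_jz_j=\sum_uu\,\mu(u)$.*

*(b) If the system is unsatisfiable, no $k$ integers have all of these histograms.*

*Proof.* For a row $j$ and a node $a$, define a label $\lambda(j,a)\in\{0,\dots,h\}$. It is $0$ if no territory in row $j$ contains $a$. Otherwise, let $v$ be the variable occupying this cell. If $a$ is not a terminal, the label is $1$. If $a$ is a terminal, number the equations at $a$ starting from $1$, and let the label be the number of the equation containing $v$.

Write an assignment as $y_v\in\{\pm1\}$, with $+1$ meaning true. For each $j\in[h]$ and $\epsilon\in\{\pm1\}$, form a record with $\mathsf{row}=j$ and $\mathsf{sign}=\epsilon$. Its value at node $a$ is $\epsilon\,y_v\lambda(j,a)$ if $v$ occupies the cell $(j,a)$, and $0$ if the cell is empty.

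The two records of row $j$ sum, modulo $P$, to a number $w_j\in[0,P)$ that does not depend on $y$. Represent the positive record by an integer $z\in[0,P)$, and the negative record by $w_j-z$. Let $\mu_y$ be the counting measure of these $k$ integers. Its first moment does not depend on $y$. Define

$$\mu=\tfrac13\mu_{\text{all true}}+\tfrac23\mu_{\text{all false}}.$$

The histograms of $\mu_y$ are as follows.

- On $\{\mathsf{row},\mathsf{sign}\}$, each pair $(j,\epsilon)$ occurs once.
- On $\{\mathsf{row},a,b\}$, row $j$ contributes $(j,\lambda(j,a),\lambda(j,b))$ and $(j,-\lambda(j,a),-\lambda(j,b))$. This uses the fact that adjacent occupied cells hold the same variable.
- On $\{\mathsf{sign},a\}$, the count of $(\epsilon,\epsilon\lambda)$ is the number of true variables in equation number $\lambda$ at $a$. The count of $(\epsilon,-\epsilon\lambda)$ is the number of false variables in it. The count of $(\epsilon,0)$ is the number of empty cells at $a$.

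Only the counts of true and false variables depend on $y$. For $\mu$ they are $1$ and $2$, as they are for every satisfying assignment. This proves integrality and (a).

For (b), suppose $k$ integers have all the histograms of $\mu$. The first view gives exactly one record for each pair $(j,\epsilon)$. By the edge views, the record $(j,+1)$ has value $\pm\lambda(j,a)$ at each node $a$, with equal signs at adjacent occupied cells. Territories are connected, so this gives one sign $y_v$ to each variable. The terminal views then say that every equation has exactly one true variable, so the system is satisfiable. ∎

### B.3 Masks

Call a set of attributes *visible* if it is contained in a view, and *hidden* otherwise. The next lemma separates the two kinds by a constant fraction of the masks. That constant is what makes our final gap polynomial.

**Lemma 12.** *There are an integer $\tau=\Theta(\log\ell)$ and sets of attributes $W_1,\dots,W_t$, with $t=1400\tau$, such that every visible set lies in at least $2\tau$ of them and every hidden set lies in at most $\tau$ of them. They can be found in time $2^{O(\ell\log\ell)}$.*

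*Proof.* A sunflower is a family of sets, each the union of a common core and its own petal, where the petals are pairwise disjoint. We split the views into eleven sunflowers, some possibly empty. A greedy edge coloring of the host graph gives nine, each with core $\{\mathsf{row}\}$. The terminal views form one with core $\{\mathsf{sign}\}$. The remaining view forms one with an empty core.

Choose a sunflower uniformly at random. Let $W$ contain its core, and add each petal independently with probability $1/50$. If the sunflower is empty, let $W=\emptyset$.

Each view lies in $W$ with probability at least $1/550$. A hidden set can lie in $W$ only if it meets at least two petals of the chosen sunflower and all the petals it meets are selected. This has probability at most $1/2500$.

Take $t$ independent copies of $W$. The expected count is more than $2.5\tau$ for a view and at most $0.56\tau$ for a hidden set. Views have size at most three, so every hidden set has a hidden subset of size at most four. It therefore suffices to control $O(\ell^4)$ counts. Chernoff's bound and a union bound do so when $\tau$ is a large enough multiple of $\log\ell$. Exhaustive search over the $2^{(\ell+2)t}$ families finds a suitable one. ∎

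### B.4 From Histograms to Deconvolution

**Definition 13 (Subset Sum Deconvolution).** An instance consists of nonnegative integers $a_1,\dots,a_D$, an integer $1\le k\le2^D$, and a multiset $T$ of $k2^D$ integers. We require $\sum_ia_i\le4^D$ and $T\subseteq[-4^D,4^D]$. Let $K$ be the multiset of the $2^D$ subset sums of the $a_i$. For $z\in\mathbb R^k$, let $\mathrm{err}(z)$ be the minimum sum of squared differences in a perfect matching between $T$ and the multiset $\{z_j+\kappa:j\in[k],\ \kappa\in K\}$.

**Lemma 14.** *From a layout we can construct, in time $2^{O(D)}$, a deconvolution instance with $k=2h$ and $D=\Theta(\log\ell\cdot\log P)$, together with a number $\beta\ge1$, such that the following hold.*

*(a) If the system is satisfiable, then $\mathrm{err}(z)\le\beta$ for some $z\in[-4^D,4^D]^k$.*

*(b) If it is unsatisfiable, then $\mathrm{err}(z)\ge2^{D/5600}\beta$ for every $z\in\mathbb R^k$.*

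*Proof.* We identify a multiset or measure on the integers with its generating Laurent polynomial. Let $M=2^B$ be the smallest power of $16$ that is at least $P^{6000}$. With $\tau$ and $t$ from Lemma 12, set

$$D=2tB,\qquad L=2^{tB},\qquad V=M^\tau=2^{D/2800},\qquad\beta=LV^{5/4}.$$

Since $V\ge P^{4t+400\tau}$, we have $P^t\le V^{1/4}P^{-100}$.

*The kernel.* The first $tB$ numbers of the instance are $(2^bP_{W_i}\bmod P)$ for $i\in[t]$ and $0\le b<B$. The other $tB$ numbers are $2^bP$ for $0\le b<tB$. Thus

$$K(x)=K_0(x)\,(1+x^P+\dots+x^{(L-1)P}),$$

where $K_0$ has nonnegative coefficients, degree at most $tBP$, and $K_0(1)=L$.

Let $\zeta$ be a $P$th root of unity. Its order is $P_U$ for a unique set $U$ of attributes. We call $\zeta$ visible or hidden according to $U$. We have

$$K_0(\zeta)=\prod_{i=1}^t\ \sum_{m=0}^{M-1}\zeta^{mP_{W_i}}.$$

The $i$th factor equals $M$ if $U\subseteq W_i$. Otherwise it equals $(\psi^M-1)/(\psi-1)$ for a $P$th root of unity $\psi\ne1$. Since $P$ is odd and $M$ is a power of two, we also have $\psi^M\ne1$. The numerator and denominator both have modulus between $4/P$ and $2$, so the factor has modulus between $1/P$ and $P$. Lemma 12 now gives

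$$|K_0(\zeta)|\ge M^{2\tau}P^{-t}\ge V^{7/4}P^{100}\qquad\text{for visible }\zeta, \tag{6}$$

$$|K_0(\zeta)|\le M^{\tau}P^{t}\le V^{5/4}P^{-100}\qquad\text{for hidden }\zeta. \tag{7}$$

*The target.* Take $\mu$ from Lemma 11. Let $F_\mu(u)$ be the sum of the coefficients of $K(x)\mu(x)$ at exponents at most $u$. Define $T$ to be the multiset that has exactly $F_T(u)=\lfloor F_\mu(u)\rfloor$ elements at most $u$, for every integer $u$. It has $k2^D$ elements.

Both $T$ and $K\mu$ are supported on the interval $I=[-P,(L+tB)P]$, which contains at most $2LP$ integers. Their coefficients differ by less than $1$. The size bounds in Definition 13 hold because $k\le P\le L=2^{D/2}$.

*Proof of (a).* Take $z$ from Lemma 11(a), and let $E(x)=\sum_jx^{z_j}-\mu(x)$. The equal histograms give $E(\zeta)=0$ for every visible $\zeta$, including $\zeta=1$. The equal first moments give $E'(1)=0$. Hence the Laurent polynomial $E_1(x)=E(x)/(1-x)$ also vanishes at every visible $\zeta$.

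The coefficients of $E_1$ are differences of cumulative counts. They are supported in $[-P,P)$ and are bounded by $k$, so their absolute values sum to at most $2P^2$. With (7), this gives

$$|K_0(\zeta)E_1(\zeta)|\le2V^{5/4}P^{-98}$$

for every $P$th root of unity. By Fourier inversion, the sum of the coefficients of $K_0E_1$ over any residue class modulo $P$ obeys the same bound.

Let $F_z(u)$ count the points $z_j+\kappa$ that are at most $u$. Then $F_z(u)-F_\mu(u)$ is the coefficient of $x^u$ in $KE_1$. This is the sum of the coefficients of $K_0E_1$ at $u,u-P,\dots,u-(L-1)P$. For $(tB+1)P\le u\le(L-2)P$, it is a full residue class sum. At the at most $2(tB+2)P$ other points of $I$, its absolute value is at most $2LP^2$. Including the rounding in $F_T$, we obtain

$$\sum_u|F_z(u)-F_T(u)|\le2LP\,(2V^{5/4}P^{-98}+1)+4(tB+2)LP^3. \tag{8}$$

The left side of (8) is the total distance moved by the sorted matching. Both $z$ and $\mu$ are supported in $[-P,P]$, so

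$$F_z(u-2P)\le F_\mu(u)\le F_z(u+2P).$$

The outer terms are integers, so the same inequalities hold for $F_T$. The sorted matching therefore moves no point by more than $2P$. Multiplying (8) by $2P$ gives

$$\mathrm{err}(z)\le L\left(8V^{5/4}P^{-96}+4P^2+8(tB+2)P^4\right)\le LV^{5/4}.$$

The last step uses $V\ge P^{6000}$ and $tB=1400\log V$.

*Proof of (b).* Let $z\in\mathbb R^k$, and round each coordinate to a nearest integer to get $z'$. Since $K$ and $T$ consist of integers, rounding at most doubles each matched distance. So $\mathrm{err}(z)\ge\mathrm{err}(z')/4$.

Let $E(x)=\sum_jx^{z'_j}-\mu(x)$. By Lemma 11(b), there is a view $e$ for which the histogram of $E$ modulo $P_e$ is a nonzero integer vector. By Parseval's identity, $|E(\zeta)|\ge1$ for some $\zeta$ with $\zeta^{P_e}=1$. This $\zeta$ is visible, and $K(\zeta)=LK_0(\zeta)$. By (6),

$$\Big|K(\zeta)\sum_j\zeta^{z'_j}-T(\zeta)\Big|\ge LV^{7/4}P^{100}-2LP\ge8LV^{7/4}.$$

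In any matching, a pair of equal integers contributes nothing to the left side. An unequal pair contributes at most $2$ to it, and at least $1$ to the squared error. Thus $\mathrm{err}(z')\ge4LV^{7/4}$, and

$$\mathrm{err}(z)\ge LV^{7/4}=2^{D/5600}\beta.\qquad∎$$

### B.5 From Deconvolution to Total Correlation

Fix a deconvolution instance with $D$ sufficiently large. Set

$$Z=4^D,\qquad\sigma=Z^{-3},\qquad\eta=Z^{-10},\qquad\alpha=\eta\sigma^22^{-D}=2^{-33D}.$$

We define a distribution $p$ on $2^d$ symbols, where $d=D+k$:

- for each $\kappa\in K$, a *heavy* symbol has weight $e^{-\sigma\kappa}$;
- for each $w\in T$, a *light* symbol has weight $\eta e^{-\sigma w}$;
- all other symbols have weight zero.

We divide by the total weight $U$. All the exponential factors lie in $[0.99,1.01]$, and $U=\Theta(2^D)$. Every implied constant in this subsection is absolute.

**Lemma 15.** *There is an absolute constant $C$ such that:*

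*(a) $\mathrm{OPT}\le C\alpha\,(\mathrm{err}(z)+1)$ for every $z\in[-Z,Z]^k$;*

*(b) $\mathrm{err}(z)\le C\,(\mathrm{OPT}/\alpha+1)$ for some $z\in\mathbb R^k$.*

*Proof of (a).* Consider the product weights $\tilde q(x)=\prod_ir_i^{x_i}$, with $r_i=e^{-\sigma a_i}$ for $i\le D$ and $r_{D+j}=\eta e^{-\sigma z_j}$ for $j\le k$. Let $U'$ be their total, let $q=\tilde q/U'$, and let $\tilde p=Up$. Under any code,

$$\sum\varphi(\tilde p,\tilde q)=U\,\mathrm{KL}(p\|q)+\varphi(U,U')\ge U\cdot\mathrm{OPT}.$$

We choose a code according to the number of ones in the last $k$ coordinates of a word.

Words with no such one have exactly the weights of the heavy symbols, so they contribute zero. Words with exactly one have weights $\eta e^{-\sigma(z_j+\kappa)}$. We match them to the light symbols as in the definition of $\mathrm{err}(z)$. By (1), they contribute $O(\eta\sigma^2\,\mathrm{err}(z))$. The remaining words receive the symbols of weight zero, and contribute their total weight. This is

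$$O(2^Dk^2\eta^2)=O(Z^2\eta^2)=O(\eta\sigma^2).$$

Dividing by $U$ proves (a).

*Proof of (b).* Let $q$ attain the minimum in (2), and write $q(x)=q_1\prod_ir_i^{x_i}$ with $r_i\in[0,1]$. Since $\mathrm{err}(0)\le4Z^3$, part (a) gives $\mathrm{OPT}=O(Z^{-3}\eta/U)$. By (1),

$$|\sqrt{p_i}-\sqrt{q_i}|\le0.01\sqrt{\eta/U}\qquad\text{for every }i. \tag{9}$$

The ratios $q_i/q_1$ are the subset products of the parameters of $q$. By (9), they have the following form.

- The first $2^D$ are $e^{-\sigma\kappa}(1+O(\sqrt\eta))$ for $\kappa\in K$, and each is at least $1/2$.
- The next $k2^D$ lie in $[\eta/2,2\eta]$.
- The rest are at most $2\eta$.

Call a coordinate *large* if $r_i\ge1/2$, and *small* otherwise. A small coordinate has $r_i\le2\eta$, and so does every product that includes it. Every product of large coordinates is at least $1/2$. Indeed, multiplying such a product by one more large parameter gives at least $1/4$, and no subset product lies strictly between $2\eta$ and $1/2$. Hence exactly $D$ coordinates are large, and their subset products are the first $2^D$ ratios.

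For each large coordinate, let $a_i'=\sigma^{-1}\ln(1/r_i)$. The sorted subset sums of $a'$ agree with those of $a$ up to $O(\sqrt\eta/\sigma)=O(Z^{-2})$. In particular, each $a'_i$ is within $O(Z^{-2})$ of a nonnegative integer. The subset sums of these integers agree with $K$ up to $O(DZ^{-2})<1$, so they equal $K$. By Lemma 2, after reordering,

$$|a'_i-a_i|=O(Z^{-2})\qquad\text{for all }i\le D. \tag{10}$$

A product with two small coordinates is at most $4\eta^2<\eta/2$. So the $k2^D$ words matched to light symbols are exactly the words with one small coordinate. For the $j$th small coordinate, with parameter $r$, define $z_j$ by $q_1r=(\eta/U)e^{-\sigma z_j}$. These words then have probabilities

$$(\eta/U)\,e^{-\sigma(z_j+a'(S))},\qquad j\in[k],\ S\subseteq[D].$$

Let $w_{j,S}\in T$ be the light symbol matched to the word $(j,S)$. By (9), both probabilities in each such pair are $\Theta(\eta/U)$. The lower bound in (1) and the mean value theorem give

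$$\mathrm{OPT}\ge\Omega(\alpha)\sum_{j,S}\big(z_j+a'(S)-w_{j,S}\big)^2.$$

By (10), replacing $a'$ with $a$ changes each difference by $O(DZ^{-2})$. There are at most $Z$ terms, so

$$\mathrm{err}(z)\le O(\mathrm{OPT}/\alpha)+O(D^2Z^{-3}).\qquad∎$$

### B.6 Proof of Theorems 3 and 7

Start with a layout of an exactly-one system, and apply Lemmas 14 and 15. If the system is satisfiable, then $\mathrm{OPT}\le2C\alpha\beta$. Otherwise,

$$\mathrm{OPT}\ge\alpha\,(2^{D/5600}\beta/C-1).$$

We next make the probabilities rational. The support has size $s=(k+1)2^D\le2^{2D+1}$. Round the positive probabilities to multiples of $2^{-50D}$, keeping their sum equal to one. This can be done in time $2^{O(D)}$, preserves the support, and moves $p$ by at most $\nu=2^{-47D}$ in total variation.

Let $H_2$ be the binary entropy function. Under any code, the rounding changes each bit entropy by at most $H_2(\nu)$, and it changes $H(X)$ by at most $\nu\ln s+H_2(\nu)$. Since $d\le D+2^D$, the total correlation of every code changes by less than $\alpha$ when $D$ is large.

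Take $C$ to be an integer and set $\gamma=(2C+1)\alpha\beta$. For large $D$, the rounded instance satisfies

$$\text{satisfiable}\ \Rightarrow\ \mathrm{OPT}\le\gamma,\qquad\qquad\text{unsatisfiable}\ \Rightarrow\ \mathrm{OPT}\ge2^{D/6000}\gamma. \tag{11}$$

The total correlation of a given code can be evaluated to additive error $\alpha$ in polynomial time. So any approximation with ratio at most $2^{D/7000}$ decides the system.

*Proof of Theorem 3.* Use the layout of Lemma 10(b). Then $\log P=\Theta(\sqrt n\log n)$, so both $D$ and $k$ are $\Theta(\sqrt n\log^2n)$. Hence

$$\log N=d=D+k=\Theta(D)=\Theta(\sqrt n\log^2n).$$

It follows that $2^{D/7000}\ge N^c$ for an absolute constant $c>0$. The probabilities are multiples of $N^{-50}$, and $\gamma\ge N^{-33}$. The full table can be written in time $2^{O(d)}=2^{o(n)}$. By (11), an algorithm with the running time in the theorem would decide the system in time $2^{o(d^2/\log^4d)}=2^{o(n)}$. This contradicts ETH. ∎

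*Proof of Theorem 7.* Use the layout of Lemma 10(a). Then $P=\mathrm{poly}(n)$ and $D=\Theta(\log n)$, so the $s$ positive probabilities can be written in polynomial time. The length $d=D+k$ satisfies $\log s\le d\le s$. Every injection on the support extends to a code with the same total correlation, so (11) applies. Finally, $2^{D/7000}\ge s^c$ for an absolute constant $c>0$, and $p$ is the empirical distribution of a sample of size $2^{50D}\le s^{50}$. ∎
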